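# Faster Guaranteed Sparse Fourier Approximation

Claude

*Autonomous unpublished manuscript*

## Deterministic $k^{9/8+\epsilon}\,\mathrm{polylog}$ Time for Compressible Trigonometric Polynomials via Adaptive Sampling

**Abstract** Let $f$ be a trigonometric polynomial of bandwidth $N$ that can be evaluated at any point. Suppose its $l$-th largest Fourier coefficient has magnitude at most $b\,l^{-\rho}$, where $b$ and $\rho>1$ are known. Segal and Iwen gave a Las Vegas algorithm that always finds a sparse representation with $\ell_2$-error $O_\rho(bk^{1/2-\rho})$, in expected time quadratic in $k$. For fixed $\rho>1$ and $\epsilon>0$, we reach this error deterministically with
$$k^{1+\frac{\rho-1}{2\rho^2}+\epsilon}\log^{O_\epsilon(1)}N$$
exact arithmetic operations and samples. The exponent of $k$ is at most $9/8+\epsilon$. The algorithm samples adaptively and needs no random matrix. The result follows from an error bound for arbitrary trigonometric polynomials, which involves the geometric mean of two $\ell_1$-tails.

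We also treat the model of Segal and Iwen itself, in which samples are nonadaptive and a random design, drawn once, is assumed to be good. There we keep their $O(k\log^4N)$ samples and lower the expected time to $k^{3/2}\log^{O(1)}N$.

**Keywords** Sparse Fourier Transforms · Compressible Signals · Deterministic Algorithms · Las Vegas Algorithms

## 1 Introduction

A sparse Fourier transform approximates the $k$ dominant coefficients of a function of bandwidth $N$ without computing an FFT of length $N$. Monte Carlo methods do this in $k\log^{O(1)}N$ time [9, 11], but they occasionally return a wrong answer. Methods that cannot fail are much slower. The deterministic algorithms of Iwen [11], Merhi et al. [15], and Li and Nakos [14] all take time quadratic in $k$. Subquadratic deterministic algorithms are known for structured frequency supports [3], and for the Walsh–Hadamard transform with error measured in $\ell_1$ [6]. See [7] for a recent overview.

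Segal and Iwen [20] studied $(b,\rho)$-compressible functions, whose $l$-th largest coefficient has magnitude at most $b\,l^{-\rho}$. Their main theorem guarantees $\ell_2$-error $O(\mathcal E+\eta)$, where $\eta$ is a precision parameter and
$$\mathcal E=b\Big(1+\frac1{\rho-1}\Big)k^{1/2-\rho}. \tag{1}$$
They guess a representation by a Monte Carlo method and check it against a fixed set of samples. This needs only $O(k\log^4N)$ samples, but the check takes time quadratic in $k$, a cost they single out as the remaining obstacle. We know of no published sublinear-time algorithm that guarantees this error for every such trigonometric polynomial with a subquadratic dependence on $k$.

Our main result is deterministic. Let $\sigma_j$ be the $\ell_1$-norm of $\hat f$ after its $j$ largest entries are removed. Given a bound $B\ge\|\hat f\|_1$, Theorem 3 achieves
$$\|\hat f-R\|_2\le\min_{0\le j\le m}\left(\sqrt{\frac{\sigma_j\sigma_m}{m}}+\frac{j\sigma_m}{m}\right)+\eta$$
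in time $m^{1+\epsilon}\log^{O_\epsilon(1)}(NB/\eta)$, using adaptive samples. For compressible functions, $m\approx k^{1+(\rho-1)/(2\rho^2)}\le k^{9/8}$ suffices for error $O(\mathcal E+\eta)$ (Theorem 4). An almost linear time algorithm with only an $\ell_1$ guarantee would not give this. Deducing (1) from $\|\hat f-R\|_1=O(\sigma_m)$ requires $m\approx k^{1+1/(2\rho-2)}$, which is $k^{3/2}$ at $\rho=2$.

The idea is as follows. A guarantee in $\ell_2$ calls for many sampling grids, and subtracting the current approximation on each grid is expensive. We subtract only its largest terms. The other terms are known, so we can compute one hash function that spreads them evenly and build it into every grid. Their interference is then bounded on all the grids at once, and they are never evaluated on any of them.

This algorithm takes more samples than that of [20]. Our second result, Theorem 6, keeps the sample bound, the nonadaptivity and the type of guarantee in [20]. It lowers the exponent of $k$ in the expected runtime from $2$ to $3/2$.

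Section 2 fixes notation and states the earlier results. Sections 3 and 4 prove the deterministic and Las Vegas results, respectively. Section 5 lists what remains open.

## 2 Preliminaries

Write $\mathrm e(\xi)=e^{2\pi i\xi}$ and $[N]=\{0,\dots,N-1\}$. For $v\in\mathbb C^N$ put $\check v(\xi)=\sum_{\omega\in[N]}v_\omega\,\mathrm e(\omega\xi)$. After a modulation, a change of variable and at most a doubling of $N$, we may assume that $f=\check x$, where $x=\hat f\in\mathbb C^N$ and $N=2^n$. Throughout, $2\le k\le N$.

Exact arithmetic, comparisons, rounding, elementary functions and evaluations of $f$ at any point have unit cost. A sparse vector $v$ is stored as the list of its $\|v\|_0$ nonzero entries.

Let $H_jv$ keep $j$ entries of $v$ of largest magnitude and set the rest to zero. Put $\sigma_j(v)=\|v-H_jv\|_1$ and $\sigma_j=\sigma_j(x)$. Note that $|\sigma_j(v)-\sigma_j(v')|\le\|v-v'\|_1$. If $f$ is $(b,\rho)$-compressible with $\rho>1$, comparison with an integral gives, for $j\ge1$,
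$$\|x\|_1\le\frac{b\rho}{\rho-1},\qquad \sigma_j\le\frac{b\,j^{1-\rho}}{\rho-1},\qquad\|x-H_kx\|_2\le bk^{1/2-\rho}. \tag{2}$$

Section 4 uses the following Monte Carlo result, which is Corollary 4 of [11] with a constant precision parameter.

**Theorem 1 (Iwen).** *A randomized algorithm with $O(k\log^4N)$ nonadaptive samples and runtime $O(k\log^5N)$ returns a $2k$-sparse $R$ such that, with probability at least $1-1/N$,*
$$\|x-R\|_2\le\|x-H_kx\|_2+\sigma_k/\sqrt k .$$

The result we improve is Theorem 5 of [20].

**Theorem 2 (Segal, Iwen).** *Suppose a partial Fourier matrix with $O(k\log^4N)$ rows and a suitable restricted isometry property is given. Then a randomized algorithm with $O(k\log^4N)$ nonadaptive samples always returns, for $(b,\rho)$-compressible $f$, a $2k$-sparse $R$ with $\|x-R\|_2=O(\mathcal E+\eta)$. Its expected runtime is*
$$O\big((k+\log N)\,k\log^4N+\log N\log(\|x\|_2/\eta)\big).$$

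**Table 1** Algorithms that guarantee error $O(\mathcal E)$ for fixed $\rho>1$, with logarithmic factors omitted. Here $a_\rho=(\rho-1)/(2\rho^2)\le1/8$. The Las Vegas rows assume a good random design and list expected runtimes.

| Result | Type | Sampling | Runtime | Samples |
|---|---|---|---|---|
| Theorem 7 in [11] | Deterministic | Nonadaptive | $k^2$ | $k^2$ |
| Theorem 2 | Las Vegas | Nonadaptive | $k^2$ | $k$ |
| Theorem 4 | Deterministic | Adaptive | $k^{1+a_\rho+\epsilon}$ | $k^{1+a_\rho+\epsilon}$ |
| Theorem 6 | Las Vegas | Nonadaptive | $k^{3/2}$ | $k$ |

## 3 Improved Deterministic Results

In this section we are given a sample budget $m$ with $2\le m\le N$, a time budget $w\ge m$, a bound $B\ge\|x\|_1$ and a precision $0<\eta\le B$. Put $\Lambda=\log_2(NB/\eta)$.

Fix an integer $q\ge2$. We write $X\lesssim Y$ if $X\le C_q\,m^{c/q}\Lambda^{C_q}\,Y$, where $c$ is an absolute constant and $C_q$ depends only on $q$. At the end we take $q$ to be a large multiple of $1/\epsilon$.

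### 3.1 Preliminaries: Hashes and Windows

A *hash* of *rank* $d$ is a list $\gamma=((\alpha_1,P_1),\dots,(\alpha_d,P_d))$ with real $\alpha_i$ and integers $P_i\ge2$. It sends $\omega$ to the *cell*
$$\gamma(\omega)=\big(\lfloor P_i\alpha_i\omega+\tfrac12\rfloor\bmod P_i\big)_{i\le d}.$$
There are $|\gamma|=\prod_iP_i$ cells, and the empty hash has one. Each hash defines a norm
$$\|v\|_\gamma=\sum_c\ \max_{\gamma(\omega)=c}|v_\omega|,$$
in which empty cells contribute zero.

We isolate cells with the normalized Fejér kernel
$$F_P(\theta)=\frac1P\sum_{|h|<P}\Big(1-\frac{|h|}P\Big)\mathrm e(h\theta)=\Big(\frac{\sin\pi P\theta}{P\sin\pi\theta}\Big)^2 .$$
It satisfies $\sum_{c\bmod P}F_P(\theta-c/P)=1$. It is at least $1/3$ for $|\theta|\le1/(2P)$, and at most $\min\{1,(2P\theta)^{-2}\}$ for $|\theta|\le1/2$. The *windows* $W_{\gamma,c}(\omega)=\prod_iF_{P_i}(\alpha_i\omega-c_i/P_i)$ therefore obey
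$$\sum_cW_{\gamma,c}(\omega)=1,\qquad W_{\gamma,\gamma(\omega)}(\omega)\ge3^{-d},\qquad 0\le W_{\gamma,c}(\omega)\le\phi_\gamma(c-\gamma(\omega)), \tag{3}$$
for a function $\phi_\gamma$ with $\sum_c\phi_\gamma(c)\le4^d$. The last bound holds because $1+2\sum_{h\ge1}(2h-1)^{-2}<4$.

The first lemma is the Taylor series form of the nonequispaced FFT [2].

**Lemma 1.** *Let $\gamma$ have rank $d$, and let a sparse vector $v$, a real $\xi$, an integer $p\ge1$ and $0<\delta<1/2$ be given. Let $g^c=W_{\gamma,c}\cdot(x-v)$ be the entrywise product. The values $\check g^c(\xi+a/p)$, for all cells $c$ and all $0\le a<p$, can be computed to within $\delta\|v\|_1$ from $2^dp|\gamma|$ samples in time*
$$O_d\big((\|v\|_0+p|\gamma|)\log^{d+1}(p|\gamma|/\delta)\big).$$

*Proof.* Expanding the kernels gives
$$\check g^c(\xi+a/p)=\sum_{|h_i|<P_i}\kappa_h\,\mathrm e\Big(-\sum_i\frac{h_ic_i}{P_i}\Big)\,(f-\check v)\Big(\xi+\frac ap+\sum_ih_i\alpha_i\Big),$$
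where $\kappa_h\ge0$ and $\sum_h\kappa_h=1$. For each $a$, one FFT evaluates this for all $c$. It remains to compute $\check v$ at these points to within $\delta\|v\|_1$.

Write $\alpha_i\omega\equiv(\gamma_i(\omega)+\psi_i(\omega))/P_i\pmod 1$ with $|\psi_i(\omega)|\le1/2$. The phase of $\mathrm e(h_i\psi_i(\omega)/P_i)$ is at most $\pi$ in absolute value. Truncating each of these $d$ factors after $O_d(\log(1/\delta))$ Taylor terms changes their product by at most $\delta$.

Each of the resulting $O_d(\log^d(1/\delta))$ monomials is a function of $h$ times a function of $\omega$. Its contribution is found by adding up the terms according to $(\omega\bmod p,\gamma(\omega))$ and taking one FFT on $\mathbb Z_p\times\prod_i\mathbb Z_{P_i}$. □

The next lemma is a version of Iwen's algorithm [11], with frequencies read off bit by bit from phases, much as in [14].

**Lemma 2.** *Let $g\in\mathbb C^N$. Suppose $\check g$ is known to within $\delta$ on the grids $\{2^{-l}+a/p:0\le a<p\}$, for $0\le l\le n$ and the first $J$ primes $p$. Then in time $J^2\log^{O(1)}(JN)$ one can compute a sparse $\tilde g$ with*
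$$\|\tilde g-g\|_\infty\le6n\|g\|_1/J+2\delta .$$

*Proof.* FFTs give numbers $Y_l(p,a)$ within $\delta$ of $\sum_{\omega\equiv a\ (p)}g_\omega\mathrm e(\omega2^{-l})$. Fix $\omega$ and put $\zeta=3n\|g\|_1/J+\delta$. A nonzero difference of frequencies has at most $n$ prime factors. By Markov's inequality, at least $2J/3$ of the primes therefore satisfy
$$|Y_l(p,\omega)-g_\omega\mathrm e(\omega2^{-l})|\le\zeta\quad\text{for all }l. \tag{4}$$

Decode one frequency from each pair $(p,a)$ as follows. If the lowest $l-1$ bits found so far form the integer $\omega'$, choose the next bit $\iota$ to minimize $|Y_l-(-1)^\iota\mathrm e(\omega'2^{-l})Y_0|$. Under (4), the correct bit gives at most $2\zeta$ and the wrong bit at least $2|g_\omega|-2\zeta$. So $\omega$ is decoded whenever (4) holds and $|g_\omega|>2\zeta$.

Keep the frequencies decoded for more than $J/2$ primes. Their number is at most twice the largest prime. Estimate each by the median over $p$ of $Y_0(p,\omega)$, treating real and imaginary parts separately. By (4) the error is at most $\sqrt2\zeta$. Every other frequency has $|g_\omega|\le2\zeta$ and is estimated by zero. □

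### 3.2 Preliminaries: Separating and Spreading Frequencies

We need a small family of hashes that separates every unknown set of frequencies, and a single hash that spreads known sets evenly. Both come from the following small-bias space, which follows the constructions of [1, 18].

**Lemma 3.** *Let $0<\beta\le1/2$ and $n'\ge1$. In time $(n'/\beta)^{O(1)}$ one can list a finite probability space with random variables $\alpha^{(l)}\in2^{-l}\mathbb Z$, $0\le l\le n'$, such that $|\mathbb E\,\mathrm e(a\alpha^{(l)})|\le\beta$ for every integer $a$ not divisible by $2^l$.*

*Proof.* Choose $p$ uniformly among the first $\lceil10\beta^{-2}(n'+\log_2(3/\beta))\rceil$ odd primes, and then $u$ uniformly in $\{0,\dots,p-1\}$. Set $\alpha^{(l)}=2^{-l}\lfloor2^lu/p\rfloor$.

We may assume $0<|a|\le2^{l-1}$. Define $h$ by $2^lh\equiv a\pmod p$ and $|h|<p/2$. The residue $u'=2^lu\bmod p$ is uniform, and
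$$a\alpha^{(l)}\equiv u'(h-a2^{-l})/p\pmod1 .$$
For $h\ne0$, summing the geometric series bounds the mean over $u$ by $1/(2|h|-1)\le1/|h|$. This is at most $\beta/2$ unless $|h|<2/\beta$.

If $|h|<2/\beta$, then $p$ divides one of at most $5/\beta$ nonzero integers $a-2^lh$. Each has at most $n'+\log_2(3/\beta)$ prime factors, so this case has probability at most $\beta/2$. □

Put
$$\lambda=12(q+2)(n+3),\qquad L=2(n+1)(8n\lambda)^{q+2},$$
and let $Q$ be the least even integer with $Q\ge\max\{m^{1/q},(60L)^2\}$. Then $L,Q\lesssim1$ and $m\le Q^q\le Q^{q+2}\lesssim m$.

The next family plays the role that linear condensers play in [6]. Its proof borrows two devices from the construction of extractors and dispersers: guessing block boundaries, and reusing one seed across blocks [17, 19].

**Lemma 4.** *For $0\le t\le q+2$ one can list, in time $\lesssim1$, a family $\mathcal G_t$ of hashes of rank $t$ with $Q^t$ cells such that every $v\in\mathbb C^N$ satisfies*
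$$\|H_{Q^t}v\|_1\le L\max_{\gamma\in\mathcal G_t}\|v\|_\gamma .$$

*Proof.* For $t=0$ take the empty hash. For $t\ge1$ apply Lemma 3 with $\beta=1/Q$ and $n'=n$. Let $\mathcal G_t$ consist of the hashes $((\alpha^{(l_1)},Q),\dots,(\alpha^{(l_t)},Q))$, over all points of the space and all $l_1,\dots,l_t\in\{0,\dots,n\}$. There are $(n+1)^t(nQ)^{O(1)}\lesssim1$ of them.

We claim that each $S\subseteq[N]$ with $1\le|S|\le Q^t$ meets at least $|S|/(2(8n\lambda)^t)$ cells of some member. The claim bounds the $s$-th largest magnitude in $v$, for $s\le Q^t$, by $2(8n\lambda)^ts^{-1}\max_\gamma\|v\|_\gamma$. Summing over $s\le\min\{Q^t,N\}$ then proves the lemma.

The claim is trivial if $|S|<(8n)^t$. Otherwise put $K=\lfloor|S|^{1/t}/(4n)\rfloor$, so that $2\le K\le Q$ and $K^t\ge|S|/(8n)^t$.

*Finding a tree in $S$.* Start with $l_t=n$ and $S_t=S$. Suppose $i\ge1$ and $S_i$ is a set of at least $(4nK)^i$ residues modulo $2^{l_i}$. While at least $K$ of them remain, take a class modulo $2^l$ that contains at least $K$ remaining elements, with $l\le l_i$ maximal, and delete those elements.

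Here $l<l_i$ because $K\ge2$, and maximality shows that fewer than $2K$ elements are deleted. So at least $(|S_i|-K)/(2K)\ge|S_i|/(4K)$ distinct classes are taken. At least $|S_i|/(4nK)$ of them share one value of $l$. Call that value $l_{i-1}$, and call the set of these classes $S_{i-1}$.

Give each class in $S_{i-1}$ exactly $K$ of its deleted elements as children. Any member of $S_0$ is then the root of a complete $K$-ary tree of depth $t$ whose leaves lie in $S$.

*Hashing the tree.* Use the levels $l_1,\dots,l_t$ and a random point of the space. Coordinate $i$ of $\gamma(\omega)$ depends only on $\omega\bmod2^{l_i}$, so it is defined on the nodes of depth $i$.

Fix such a node $a$, and count its siblings $a'$ (including $a$) with the same coordinate $i$. For each of them, $\alpha^{(l_i)}(a-a')$ is within $1/Q$ of an integer. The expected count is thus at most
$$3\sum_{a'}\mathbb E\,F_{Q/2}\big(\alpha^{(l_i)}(a-a')\big)\le\frac6Q\Big(K+\sum_{0<|h|<Q/2}\big(\gcd(h,2^{l_i})+\beta K\big)\Big)\le6(n+3).$$
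The first inequality holds because exactly $\gcd(h,2^{l_i})$ residues $a'$ have $2^{l_i}\mid h(a-a')$. The second holds because each of the at most $n+1$ possible values of the gcd contributes at most $Q$ to the sum.

Call $a$ *light* if its count is at most $\lambda$. This fails with probability at most $1/(2t)$. Hence, for some point of the space, at least $K^t/2$ leaves have only light nodes on their path below the root. Descending the tree shows that a cell contains at most $\lambda^t$ such leaves. This proves the claim. □

Our second hash is built greedily from small pieces by controlling a potential. Related arguments for other hash families appear in [4, 5, 12].

**Lemma 5.** *Let disjoint sets $G_1,G_2,\ldots\subseteq[N]$ be given, each of size at most $r$, with total size $Z$. Put $\Gamma=\max\{2,r,Z\}$. In time $O_q\big((Z+1)\Gamma^{O(1/q)}n^{O(1)}\big)$ one can compute a hash of rank at most $q^2$ with $O(r\Gamma^{1/q})$ cells, each of which contains $O_q(\Gamma^{3/q})$ elements of each $G_i$.*

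*Proof.* Let $P=\lceil\Gamma^{1/q^2}\rceil$, $d=\lceil\log_Pr\rceil\le q^2$ and $\beta=P^{-q-1}$. We choose pairs $(\alpha_1,P),\dots,(\alpha_d,P)$ in turn, which gives $P^d\le Pr$ cells. The first $i$ pairs cut the given sets into *parts*. Let $\Psi_i=\sum_A|A|^q$, summed over these parts. Then $\Psi_0\le r^{q-1}Z$.

Draw the next multiplier as $\alpha=\alpha^{(l)}$ from Lemma 3, with $l=n'=n+\lceil\log_2P\rceil$. Consider a part with $|A|\ge1/\beta$. Each piece into which it splits has size at most
$$3\max_c\sum_{\omega\in A}F_P(\alpha\omega-c/P)\le\frac3P(|A|+X),\qquad X=2\sum_{h=1}^{P-1}\Big|\sum_{\omega\in A}\mathrm e(h\alpha\omega)\Big|.$$
By Cauchy–Schwarz and Lemma 3,
$$\mathbb EX^2\le4P^2(|A|+\beta|A|^2)\le8P^{1-q}|A|^2 .$$
So, except with probability $8P^{1-q}$, all pieces have size at most $6|A|/P$. The expected sum of the $q$-th powers of their sizes is therefore at most $CP^{1-q}|A|^q$, where $C=6^{q-1}+8$.

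Parts smaller than $1/\beta$ contribute at most $\beta^{1-q}Z$ in total. Trying every point of the space, and computing the potential by sorting, we find a multiplier with
$$\Psi_{i+1}\le CP^{1-q}\Psi_i+\beta^{1-q}Z .$$
Since $P^d\ge r$, it follows that $\Psi_d=O_q(\beta^{1-q}Z)$. Every final part thus has size $O_q(Z^{1/q}/\beta)$. The load and time bounds follow from $1/\beta=O_q(\Gamma^{2/q})$. □

### 3.3 Estimating a Residual Without Forming It

The next lemma is the central step. In its runtime, the accuracy ratio $\nu/\Delta$ multiplies $j$ but does not multiply $\|R\|_0$.

**Lemma 6.** *There is a deterministic procedure* PROBE *that takes a sparse vector $R$, a hash $\gamma$ of rank at most $q+2$ with $s$ cells, integers $j\ge0$ and $r\ge1$, and reals $\Delta,\nu$, subject to*
$$0<\Delta\le\nu,\qquad \eta/2\le\nu\le2B,\qquad s,\ r,\ \|R\|_0,\ \nu/\Delta\ \lesssim\ m. \tag{5}$$
*It uses $\lesssim sr(\nu/\Delta)^2$ samples and time $\lesssim sr(\nu/\Delta)^2+j\nu/\Delta+\|R\|_0$. If*
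$$\|x-R\|_1\le\nu\quad\text{and}\quad\sigma_j\le r\nu, \tag{6}$$
*then its output $z$ satisfies $\|z-(x-R)\|_\gamma\le\Delta$.*

*Proof.* Put $v=H_{j+sr}R$, $u=R-v$ and $y=x-R$. Only $v$ will be subtracted from the samples.

*The procedure.* In each cell of $\gamma$, sort the support of $u$ by decreasing magnitude and cut it into consecutive groups of size $r$. The last group may be smaller. Lemma 5 gives a hash $\gamma'$ of rank $d'\le q^2$, with $|\gamma'|\lesssim r$, whose cells contain at most $L'$ elements of each group, where $1\le L'\lesssim1$.

Concatenate $\gamma$ and $\gamma'$. Let $d$ be the rank of the result, and let $W_{c,c'}=W_{\gamma,c}W_{\gamma',c'}$ be its windows. Set
$$J=\lceil60\cdot12^dnL'\nu/\Delta\rceil,\qquad\delta=\Delta/(4\cdot3^ds).$$
Apply Lemma 2 to every vector
$$g^{c,c'}=W_{c,c'}\cdot(x-v)=W_{c,c'}\cdot(y+u).$$
Obtain the required values from Lemma 1, with accuracy parameter $\delta/(3B)$ and one call per grid. For $\omega$ in the cell $(c,c')$, output
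$$z_\omega=\tilde g^{c,c'}_\omega/W_{c,c'}(\omega)-u_\omega .$$

*Cost.* There are $J(n+1)\lesssim\nu/\Delta$ grids, each of length $\lesssim\nu/\Delta$, and there are $\lesssim sr$ cells. By (5), $\log(B/\delta)=O_q(\Lambda)$. The calls to Lemma 1 therefore use $\lesssim sr(\nu/\Delta)^2$ samples and time $\lesssim(\nu/\Delta)(j+sr\nu/\Delta)$. The calls to Lemma 2 take time $\lesssim sr(\nu/\Delta)^2$. Finding $\gamma'$ and handling $u$ take time $\lesssim\|R\|_0+1$.

*Accuracy.* Assume (6). Then $\|v\|_1\le B+\nu\le3B$, so Lemma 2 receives values accurate to within $\delta$. Also $\sigma_j(R)\le\sigma_j+\nu\le2r\nu$, which gives
$$\|u\|_1\le2r\nu,\qquad\|u\|_\infty\le\frac{\sigma_j(R)}{sr}\le\frac{2\nu}s .$$

Let $U_c$ be the $\ell_1$-mass of $u$ in the cell $c$ of $\gamma$. In each group after the first, the largest magnitude is at most the mean magnitude of the preceding group. So the group maxima in $c$ sum to at most $2\nu/s+U_c/r$. For every $c'$, the mass of $u$ in $(c,c')$ is therefore at most
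$$M_c=L'(2\nu/s+U_c/r),\qquad\text{where}\quad\sum_cM_c\le4L'\nu .$$
By (3), for every $c'$,
$$\|g^{c,c'}\|_1\le\mu_c:=\sum_\omega W_{\gamma,c}(\omega)|y_\omega|+4^{d'}\sum_{c_1}\phi_\gamma(c-c_1)M_{c_1},$$
and $\sum_c\mu_c\le\nu+4^d\cdot4L'\nu\le5\cdot4^dL'\nu$.

Lemma 2 and (3) give $|z_\omega-y_\omega|\le3^d(6n\mu_c/J+2\delta)$ whenever $\gamma(\omega)=c$. Summing over the $s$ cells of $\gamma$,
$$\|z-y\|_\gamma\le30\cdot12^dnL'\nu/J+2\cdot3^ds\delta\le\Delta .\qquad\square$$

### 3.4 Improved Approximation Guarantees

Algorithm 1 runs through decreasing guesses $\nu$ for the $\ell_1$-error. HALVE passes from one guess to the next, and REFINE turns an $\ell_1$ bound into a smaller $\ell_2$ bound. As in the design of Gilbert, Strauss, Tropp and Vershynin [8], REFINE works at several scales and suppresses more noise when it has fewer cells. The final choice among the guesses is made by Lepskii's rule [13].

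---

**Algorithm 1** DETERMINISTIC FOURIER

**Input:** sampling access to $f$, and $m,w,B,\eta$. **Output:** a sparse vector.

1. Let $\nu_i=2^{1-i}B$, and let $I$ be the least index with $\nu_I\le\eta$.
2. Set $R_0=0$, and $R_{i+1}=\mathrm{HALVE}(R_i,\nu_i)$ for $0\le i<I$.
3. Set $(\tilde R_i,E_i)=\mathrm{REFINE}(R_i,\nu_i)$ for $0\le i\le I$.
4. Find the largest $I'\le I$ such that $\|\tilde R_i-\tilde R_{i'}\|_2\le(E_i+E_{i'})/25$ for all $i,i'\le I'$.
5. Output an $\tilde R_i$ with the smallest $E_i$ among $i\le I'$.

**SWEEP**$(R,t,j,r,\Delta,\nu)$ updates $R$ by repeating the following at most $Q$ times.

1. Compute $z^\gamma=\mathrm{PROBE}(R,\gamma,j,r,\Delta,\nu)$ for every $\gamma\in\mathcal G_t$.
2. If $\|z^\gamma\|_\gamma\le4\Delta$ for all $\gamma$, stop.
3. Otherwise choose $\gamma$ with $\|z^\gamma\|_\gamma>4\Delta$, and add to $R$ one largest entry of $z^\gamma$ from each cell of $\gamma$.

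**HALVE**$(R,\nu)$

1. Run $\mathrm{SWEEP}(R,q,m,1,\nu/(60L),\nu)$ and return $H_mR$.

**REFINE**$(R,\nu)$

1. Put $r_j=1+\lceil\sigma_j(R)/\nu\rceil$. Choose $j\in\{0,\dots,m\}$ to minimize $\nu\sqrt{r_j/m}+j\nu/w$. Call the minimum $E$, and put $r=r_j$.
2. Put $\tau=E/Q$ and $\Delta_t=\tau Q^{t/2}$. Let $T$ be the largest integer with $\Delta_T\le\nu$.
3. For $t=T,T-1,\dots,0$, run $\mathrm{SWEEP}(R,t,j,r,\Delta_t,\nu)$. Return $(R,E)$.

HALVE and REFINE work on copies of their arguments.

---

**Lemma 7.** *Every call to* PROBE *in Algorithm 1 satisfies (5), whether or not (6) holds. The algorithm uses $\lesssim m$ samples and time $\lesssim w$, and its output has $\lesssim m$ nonzero entries.*

*Proof.* All guesses satisfy $\eta/2\le\nu_i\le2B$. The input to REFINE is $m$-sparse, so $r_m=1$ and $\nu/\sqrt m\le E\le2\nu$. It follows that $r\le4m$, that $1\le\nu/\Delta_0\le Q\sqrt m$, and that $Q^T\le Q^2m\le Q^{q+2}$. In particular $0\le T\le q+2$. A sweep adds at most $Q\cdot Q^{q+2}\lesssim m$ entries to $R$. Thus (5) holds in REFINE, and likewise in HALVE.

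In REFINE, the quantities that govern the cost in Lemma 6 are
$$Q^tr\Big(\frac\nu{\Delta_t}\Big)^2=\frac{Q^2r\nu^2}{E^2}\le Q^2m,\qquad\frac{j\nu}{\Delta_t}\le\frac{Qj\nu}E\le Qw .$$
In HALVE both are $\lesssim m$. There are at most $(I+1)(q+4)Q\max_t|\mathcal G_t|\lesssim1$ calls to PROBE. The remaining work consists of sorting and comparing the lists produced. □

We measure progress by
$$\Phi_\theta(y)=\sum_\omega\max\{|y_\omega|-\theta,0\},$$
where $y=x-R$ denotes the current residual. Note that $\Phi_0(y)=\|y\|_1$ and $\|y\|_2^2=2\int_0^\infty\Phi_\theta(y)\,d\theta$.

**Lemma 8.** *Suppose a sweep starts with (6) and with $\Phi_{\Delta/Q^t}(y)\le Q\Delta$. Then it does not increase $\Phi_\theta(y)$ for any $0\le\theta\le\Delta/Q^t$, and it ends with $\|H_{Q^t}y\|_1\le5L\Delta$.*

*Proof.* Consider an update made while (6) holds. It changes a set $S$ with at most one frequency per cell, so $|S|\le Q^t$. By Lemma 6,
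$$\sum_{\omega\in S}|y_\omega-z^\gamma_\omega|\le\Delta,\qquad\text{and hence}\qquad\sum_{\omega\in S}|y_\omega|>3\Delta .$$
For $\theta\le\Delta/Q^t$, the set $S$ contributes more than $2\Delta$ to $\Phi_\theta$ before the update and at most $\Delta$ after it. So $\Phi_\theta$ drops by more than $\Delta$.

The case $\theta=0$ shows that (6) persists. The case $\theta=\Delta/Q^t$ shows that there are fewer than $Q$ updates, so the sweep stops in its step 2. At that point $\|y\|_\gamma\le5\Delta$ for all $\gamma\in\mathcal G_t$, and Lemma 4 applies. □

**Lemma 9.** *Suppose $\|x-R_i\|_1\le\nu_i$.*

*(a) If $i<I$ and $\sigma_m\le\nu_i/4$, then $\|x-R_{i+1}\|_1\le\nu_{i+1}$.*

*(b) $\|x-\tilde R_i\|_2\le E_i/25$.*

*Proof.* Write $\nu=\nu_i$ and $E=E_i$.

(a) Here $\Phi_0(y)\le\nu=60L\Delta\le Q\Delta$, so Lemma 8 applies. Since $Q^q\ge m$, the sweep ends with $\|H_my\|_1\le\nu/12$.

Let $S$ and $S'$ be the sets of $m$ positions kept by $H_mx$ and $H_mR$, and let subscripts denote restriction. Since $\|R_{S\setminus S'}\|_1\le\|R_{S'\setminus S}\|_1$,
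$$\|x-H_mR\|_1=\|y_{S'}\|_1+\sigma_m+\|x_{S\setminus S'}\|_1-\|x_{S'\setminus S}\|_1\le\sigma_m+3\|H_my\|_1\le\frac\nu2 .$$

(b) We have $\sigma_j\le\sigma_j(R_i)+\nu\le r\nu$, so (6) holds at the start. Put $\theta_t=\Delta_t/Q^t=\tau Q^{-t/2}$. We claim that sweep $t$ starts with
$$\Phi_{\theta_t}(y)\le Q\Delta_t . \tag{7}$$
For $t=T$ this follows from $\|y\|_1\le\nu<\sqrt Q\,\Delta_T$.

Suppose (7) holds for $t$. By Lemma 8, sweep $t$ preserves (6) and ends with $\|H_{Q^t}y\|_1\le5L\Delta_t$. Every entry outside the largest $Q^t$ then has magnitude at most $5L\theta_t\le\theta_{t-1}$, because $5L\le\sqrt Q$. Hence $\Phi_{\theta_{t-1}}(y)\le5L\Delta_t\le Q\Delta_{t-1}$, which proves the claim.

Later sweeps have larger thresholds, so by Lemma 8 they preserve (7). The final residual therefore satisfies (7) for all $0\le t\le T$. It also satisfies $\|y\|_1\le\nu$ and $\|y\|_\infty\le5L\tau\le\theta_{-1}$. Splitting the integral for $\|y\|_2^2$ at the points $\theta_t$ gives
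$$\|y\|_2^2\le2\theta_T\nu+2\sum_{t=0}^T\theta_{t-1}Q\Delta_t\le2(T+2)Q^{3/2}\tau^2\le\frac{2(q+4)}{\sqrt Q}E^2 .$$
This is at most $E^2/625$, since $\sqrt Q\ge60L\ge1250(q+4)$. □

We can now prove the general error bound.

**Theorem 3.** *Fix $\epsilon>0$. Suppose we have sampling access to a trigonometric polynomial $f$ of bandwidth $N$, and are given integers $2\le m\le N$ and $w\ge m$, a bound $B\ge\|\hat f\|_1$, and $0<\eta\le B$. For a suitable $q=q(\epsilon)$, Algorithm 1 deterministically outputs a vector $R$ with*
$$\|\hat f-R\|_2\le\min_{0\le j\le m}\left(\sqrt{\frac{\sigma_j\,\sigma_m}{m}}+\frac{j\,\sigma_m}{w}\right)+\eta . \tag{8}$$
*Let $\Lambda=\log_2(NB/\eta)$. The number of adaptive samples and the sparsity of $R$ are $O_\epsilon(m^{1+\epsilon}\Lambda^{O_\epsilon(1)})$. The worst-case runtime is $O_\epsilon(w\,m^{\epsilon}\Lambda^{O_\epsilon(1)})$.*

*Proof.* The cost bounds follow from Lemma 7 once $q$ is a large enough multiple of $1/\epsilon$.

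Let $i^*\le I$ be the largest index with $\nu_{i^*}\ge2\sigma_m$. It exists because $\nu_0=2B$. By Lemma 9(a) and induction, $\|x-R_i\|_1\le\nu_i$ for all $i\le i^*$. By Lemma 9(b), $\|x-\tilde R_i\|_2\le E_i/25$ for these $i$, so $I'\ge i^*$. The chosen index $i$ therefore has $E_i\le E_{i^*}$, and
$$\|x-\tilde R_i\|_2\le\|x-\tilde R_{i^*}\|_2+\|\tilde R_{i^*}-\tilde R_i\|_2\le3E_{i^*}/25 .$$

If $i^*=I$, then $E_{i^*}\le2\nu_I\le2\eta$ and (8) holds. Otherwise $\nu=\nu_{i^*}<4\sigma_m$. For each $j\le m$,
$$r_j\nu\le\sigma_j(R_{i^*})+2\nu\le\sigma_j+3\nu\le13\sigma_j .$$
Hence $E_{i^*}\le\sqrt{52\,\sigma_j\sigma_m/m}+4j\sigma_m/w$. Since $3\sqrt{52}<25$, (8) follows. □

For compressible functions this gives a range of trade-offs between samples and time.

**Theorem 4.** *Fix $\epsilon>0$. Let $f$ be a $(b,\rho)$-compressible trigonometric polynomial of bandwidth $N$, with $b$ and $\rho>1$ given. Let $B=b\rho/(\rho-1)$, $0<\eta\le B$, $\Lambda=\log_2(NB/\eta)$ and*
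$$0\le a\le a_\rho:=\frac{\rho-1}{2\rho^2}.$$
*A deterministic algorithm with adaptive samples outputs a $k$-sparse $R$ with*
$$\|\hat f-R\|_2\le6\,b\Big(1+\frac1{\rho-1}\Big)k^{1/2-\rho}+2\eta .$$
*Up to a factor $O_\epsilon(k^\epsilon\Lambda^{O_\epsilon(1)})$, it uses $k^{1+a}$ samples and worst-case time*
$$k^{3/2-a\left(\rho+\frac1{\rho-1}\right)}\le k^{3/2-3a}.$$
*For $a=a_\rho$, both quantities equal $k^{1+a_\rho}\le k^{9/8}$.*

*Proof.* Take
$$m=\lceil k^{1+a}\rceil,\qquad w=\big\lceil k^{3/2-a(\rho+1/(\rho-1))}\big\rceil,\qquad j=\big\lceil k^{1-a\rho/(\rho-1)}\big\rceil .$$
The exponent in $w$ exceeds that in $m$ by $1/2-a\rho^2/(\rho-1)$. This is nonnegative, and it vanishes at $a=a_\rho$. The exponent in $j$ lies in $(0,1]$, so $1\le j\le m$.

If $m>N$, an FFT computes $R'=x$ within the stated bounds. Otherwise let $R'$ be the output of Theorem 3, run with $\epsilon/2$. By (2),
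$$\sqrt{\frac{\sigma_j\sigma_m}m}\le\frac{b\sqrt{j^{1-\rho}m^{-\rho}}}{\rho-1}\le\frac{bk^{1/2-\rho}}{\rho-1},\qquad\frac{j\sigma_m}w\le\frac{b\,j\,m^{1-\rho}}{(\rho-1)w}\le\frac{2bk^{1/2-\rho}}{\rho-1}.$$

Output $R=H_kR'$. Since $\|R'-R\|_2\le\|R'-H_kx\|_2$, we have
$$\|x-R\|_2\le\|x-H_kx\|_2+2\|x-R'\|_2,$$
and (2) and (8) give the error bound. Finally, $\rho+1/(\rho-1)\ge3$ and $a_\rho\le1/8$, both with equality at $\rho=2$. □

For fixed $\rho$, the choice $\eta=bk^{1/2-\rho}$ gives error $O(\mathcal E)$ and $\Lambda=O(\log N)$, which is the statement in the abstract.

Compared with Theorem 2, Theorem 4 has a smaller exponent of $k$, bounds the runtime in the worst case, and assumes no restricted isometry matrix. In exchange, its samples are adaptive and more numerous. The power of $\Lambda$ also grows as $\epsilon$ shrinks, so we make no claim of practical speed.

## 4 Improved Las Vegas Results

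We now keep the guess-and-check scheme of [20] and speed up the check. The test points will be drawn from about $\sqrt k$ equispaced grids, on each of which a sparse polynomial can be evaluated by one FFT.

### 4.1 Preliminaries: Subsampling and Random Moduli

We use Theorem 3.1 of [10], with its multiplicative error fixed.

**Theorem 5 (Haviv, Regev).** *Let $M$ be a square matrix of sufficiently large order $N'$ whose entries have modulus at most $1$, and let $\delta>0$ be sufficiently small. Draw a suitable number $O(\delta^{-1}\log^2(1/\delta)\log N')$ of rows independently and uniformly. With probability $1-N'^{-\Omega(1)}$, every vector $y$ satisfies*
$$\operatorname*{mean}_{i\text{ drawn}}|(My)_i|^2\ge\tfrac12\operatorname*{mean}_{\text{all }i}|(My)_i|^2-\delta\|y\|_1^2 .$$

Let $y^{(p)}\in\mathbb C^p$ be the vector of sums of $y$ over the residue classes modulo $p$. The next proof combines a birthday argument with Maurey's empirical method.

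**Lemma 10.** *Draw $p_1,\dots,p_D$ independently and uniformly from a set of at least $D^2$ primes. With probability at least $1-2N^{-2}$, every $y\in\mathbb C^N$ satisfies*
$$\|y\|_2\le\Big(\frac8D\sum_{i=1}^D\|y^{(p_i)}\|_2^2\Big)^{1/2}+\frac{288\,n\sqrt{n+1}}D\,\|y\|_1 .$$

*Proof.* Say that $V\subseteq[N]$ *collides at* $i$ if two of its elements are congruent modulo $p_i$. We first show that, with the stated probability,
$$\text{every }V\text{ collides at no more than }3n|V|\text{ indices.} \tag{9}$$
Only sizes $1\le v<D$ matter. A set of size $v$ collides at a given index with probability at most $v^2n/(2D^2)$. So it collides at $3nv$ or more indices with probability at most
$$\binom D{3nv}\Big(\frac{v^2n}{2D^2}\Big)^{3nv}\le\Big(\frac{ev}{6D}\Big)^{3nv}\le N^{-3v}.$$
A union bound over the at most $N^v$ sets of each size proves (9). Assume (9) from now on.

For nonempty $U\subseteq[N]$, let $c_i(U)$ count the elements congruent modulo $p_i$ to another element of $U$. Then $U$ contains at least $c_i(U)/3$ disjoint congruent pairs. Keep each element of $U$ independently with probability $|U|^{-1/2}$. The resulting set collides at $i$ with probability at least $1-e^{-c_i(U)/(3|U|)}\ge c_i(U)/(4|U|)$. Taking expectations in (9) gives
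$$\sum_ic_i(U)\le12n|U|^{3/2}. \tag{10}$$

Now fix $y\ne0$. Call $\omega$ in its support *spoiled at* $i$ if the other frequencies in its class modulo $p_i$ carry $\ell_1$-mass more than $|y_\omega|/2$. A class contains at most one unspoiled element $\omega$ of the support, and its sum then has modulus at least $|y_\omega|/2$. Let $Z$ be the set of frequencies spoiled at more than $D/2$ indices. Then
$$\|y_{Z^c}\|_2^2\le\frac8D\sum_i\|y^{(p_i)}\|_2^2 .$$

For $1\le s\le|Z|$, let $Z_s$ index the $s$ largest entries of $y_Z$, and let $a_s$ be the smallest of their magnitudes. Form a set $Y$ by including each $\omega'$ independently with probability $\min\{1,s|y_{\omega'}|/\|y\|_1\}$. Then $\mathbb E(s+|Y|)^2\le5s^2$, so $\mathbb E|Z_s\cup Y|^{3/2}\le4s^{3/2}$.

If $\omega\in Z_s$ is spoiled at $i$, then $Y$ contains another member of its class with probability at least
$$1-e^{-sa_s/(2\|y\|_1)}\ge\frac{sa_s}{3\|y\|_1},$$
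where we used $sa_s\le\|y\|_1$. Applying (10) to $Z_s\cup Y$ and taking expectations,
$$\frac{sD}2\cdot\frac{sa_s}{3\|y\|_1}\le48ns^{3/2}.$$
Thus $a_s\le288n\|y\|_1/(D\sqrt s)$. Summing $a_s^2$ over $s\le|Z|\le N$ bounds $\|y_Z\|_2$ as required. □

### 4.2 A Faster Check

**Theorem 6.** *For $N$ sufficiently large there is a random design, depending only on $k$ and $N$, that has the following property with probability $1-N^{-\Omega(1)}$. Given the design, $b$, $\rho>1$ and $\eta>0$, a randomized algorithm always returns a $2k$-sparse $R$ with*
$$\|\hat f-R\|_2=O(\mathcal E+\eta)$$
*for every $(b,\rho)$-compressible $f$ of bandwidth $N$. It uses $O(k\log^4N)$ nonadaptive samples. With $B=b\rho/(\rho-1)$, its expected runtime is*
$$O\big(k^{3/2}\log^8N+\log N\log(2+B/\eta)\big).$$

*Proof.* *The design.* Let $D=\lceil2304\,n\sqrt{(n+1)k}\rceil$. Apply Lemma 10 to the primes in $(X,2X]$, where $X=O(D^2\log D)$ is large enough to supply $D^2$ of them. Let $\mathcal T$ be the multiset of all points $a/p_i$ with $0\le a<p_i$ and $i\le D$.

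Write $\|\check y\|_{\mathcal T}$ for the root mean square of $\check y$ on $\mathcal T$. Parseval's identity gives $\|\check y\|_{\mathcal T}^2\ge(2D)^{-1}\sum_i\|y^{(p_i)}\|_2^2$. By Lemma 10,
$$\|y\|_2\le4\|\check y\|_{\mathcal T}+\|y\|_1/(8\sqrt k).$$

Make the matrix $(\mathrm e(\omega\xi))_{\xi\in\mathcal T,\,\omega\in[N]}$ square by repeating each row $N$ times and appending zero columns. Its order is $N^{O(1)}$. Apply Theorem 5 with $\delta$ a small constant multiple of $1/k$. This yields a multiset $\mathcal T'$ of $O(k\log^3N)$ points of $\mathcal T$ such that
$$\|y\|_2\le6\|\check y\|_{\mathcal T'+\xi}+\|y\|_1/(4\sqrt k)\qquad\text{for all }y\text{ and all real }\xi . \tag{11}$$
Here the case $\xi=0$ implies the general case, because modulating $y$ preserves its norms.

The design also contains $O(k\log^3N)$ random rows of the Fourier matrix of order $N$. By [10, Theorem 3.7], with probability $1-N^{-\Omega(1)}$ they have the restricted isometry property required by CoSaMP [16, Theorem A]. From these samples CoSaMP then returns, for every $x$, a $2k$-sparse vector with error $O(\sigma_k/\sqrt k+\eta)$, in time $O(N\log N\log(2+B/\eta))$.

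*The algorithm.* Obtain $R$ from Theorem 1 and put $y=x-R$. Draw $n$ independent uniform shifts $\xi\in\{0,1/N,\dots,(N-1)/N\}$. Output $R$ if $\|\check y\|_{\mathcal T'+\xi}\le2\mathcal E$ for one of them. Otherwise output the result of CoSaMP. All sample points can be fixed in advance, and there are $O(k\log^4N)$ of them.

*Correctness.* Since $R$ is $2k$-sparse, $\|y\|_1\le\sqrt{3k}\,\|y\|_2+\sigma_k$. So (11) implies
$$\|y\|_2\le12\|\check y\|_{\mathcal T'+\xi}+\sigma_k/(2\sqrt k).$$
By (2), $\sigma_k/\sqrt k\le\mathcal E$. An accepted $R$ thus has error at most $25\mathcal E$, and CoSaMP has error $O(\mathcal E+\eta)$.

*Runtime.* For each shift and each $p_i$, modulate $R$, sum it over the classes modulo $p_i$ and take one FFT. This evaluates $\check R$ at all test points in total time
$$O\big(nD(k+X\log X)\big)=O(k^{3/2}\log^8N).$$

By Theorem 1 and (2), $\|y\|_2\le\mathcal E$ with probability at least $1-1/N$. Since $\mathbb E_\xi\|\check y\|^2_{\mathcal T'+\xi}=\|y\|_2^2$, each shift then fails the test with probability at most $1/4$. CoSaMP is therefore run with probability at most $1/N+4^{-n}\le2/N$, which gives the expected runtime. □

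## 5 Conclusion

The error guarantee of Segal and Iwen does not require time quadratic in $k$. Up to logarithmic factors, it can be met deterministically in time $k^{9/8+\epsilon}$ with adaptive samples. In their Las Vegas model, it can be met in expected time $k^{3/2}$ with $O(k\log^4N)$ nonadaptive samples.

We have not settled their question of whether $k\log^{O(1)}N$ time is possible. The exponent $1+a_\rho$ tends to $1$ as $\rho\to1$ and as $\rho\to\infty$, but it exceeds $1$ for each fixed $\rho$. We also do not know whether an exponent below $3/2$ can be reached with only $k\log^{O(1)}N$ samples.
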